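# EXACT REGRET FOR LEARNING MARKET-CLEARING PRICES IN CAPACITY-CONSTRAINED α-FAIR MULTI-AGENT BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study capacity-constrained multi-agent bandits in which the learner posts arm prices with every matching, and regret measures how far the pair is from a competitive equilibrium. We consider Bernoulli rewards with weighted α-fair utility and Gaussian rewards with linear utility, assuming a unique optimal matching. In both models we determine the optimal coefficient of $\log T$ on every instance. We then analyze a market in which each agent bids its own upper confidence bounds and an arbitrary competitive auction clears the bids. Its prices approach the minimizers of an explicit convex potential, and each agent's regret is given exactly by its single-agent Lai–Robbins constant at those prices. In the Gaussian model, this market is asymptotically optimal. With unit weights, $M$ agents, $N$ arms ($N$ dividing $M$) and gap $\Delta$, the worst Gaussian coefficient is $\Theta(MN\log N/\Delta)$. A finite-time version learns stable outcomes in two-sided markets of size $n$ with regret $\widetilde O(n^2/\Delta)$ with high probability, where the earlier bound was $\widetilde O(n^5/\Delta^2)$.

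## 1 INTRODUCTION

When agents share arms of limited capacity, a good matching must keep some of them away from their favorite arms. Prices are the standard way to decentralize such a decision. At equilibrium prices, every agent prefers the arm it is assigned, and no capacity is exceeded. If the rewards are unknown, the prices must be learned along with the matching.

Anonymous (2027) studies capacity-constrained bandits with a weighted α-fair objective. Its decentralized algorithm obtains dual prices from an auction, converts them into forced-insertion gaps by shortest-path computations, and schedules exploration from those gaps. That work leaves a basic question open. *Can prices alone coordinate exploration, and what does it cost to learn them?*

We answer this question with exact constants. We charge the learner the duality gap of its matching and prices. This *equilibrium regret* dominates the usual welfare regret, and a round is free precisely when the posted outcome is a competitive equilibrium.

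**Our Novelty and Core Challenge: one price vector must certify every agent.** At fixed prices, an agent faces an ordinary bandit problem, and the Lai–Robbins bound says how often it must try each inferior arm. Two obstacles prevent us from adding up these requirements. First, equilibrium prices are not unique, and widening one agent's gaps narrows those of another. Second, an agent can try a full arm only if an occupant leaves. We treat the requirements as *demands for exploration* and show that some equilibrium price also clears these demands. Independent optimistic bidders then find such a price without computing it.

**Contributions.** All results assume a unique optimal matching.

- **Exact optimal regret.** We prove matching asymptotic upper and lower bounds on equilibrium regret (Theorems 1 and 2). They cover Gaussian rewards with linear utility, and Bernoulli rewards with any $\alpha\ge0$ and no reward floor.
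- **Exact decoupling by a market.** In both models we determine the limiting exploration rates and individual regrets of independent optimistic bidders (Theorem 3). In the Gaussian model the prices converge to one equilibrium, whichever competitive auction is used, and no uniformly good centralized policy has a smaller coefficient (Corollary 1).
- **Worst-case and finite-time bounds.** Every instance has equilibrium prices at which each agent's $j$-th best alternative loses at least $j\Delta/(4N)$ (Theorem 4). This gives the worst-case Gaussian order, a finite-time bound (which for Bernoulli rewards needs $\alpha\ge1/2$ and a known floor), and the two-sided result.

**Related Works.** The closest work is Jagadeesan et al. (2021), which introduced regret for learning equilibria of the assignment game of Shapley & Shubik (1971). It proposed clearing the market at upper confidence bounds and proved nearly optimal $\sqrt T$ regret. With a modified price rule, it obtained the instance-dependent bound $O(n^5\log(nT)/\Delta^2)$. Our loss is the analogue of theirs for capacitated arms without preferences, and our market follows their optimistic rule. To our knowledge, the optimal constant and the limit of the prices have not been identified before.

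Welfare regret is well studied. Optimism with a matching oracle has regret $O(M^2N\log T/\Delta)$ (Kveton et al., 2015), and ellipsoidal indices do better under independence (Combes et al., 2015; Degenne & Perchet, 2016). The lower bounds follow Graves & Lai (1997). These results do not concern prices. Johari et al. (2021) use shadow prices to separate learning from capacity constraints in a continuum model with known payoffs and unknown worker types.

We use the change of measure of Lai & Robbins (1985), the indices of Garivier & Cappé (2011), and the estimate–verify–recover design of Lattimore & Szepesvári (2017). Optimizing over several correct answers appears in pure exploration (Degenne & Koolen, 2019). Our finite-time proof is a self-bounding argument in the spirit of Zimmert et al. (2019).

## 2 PROBLEM FORMULATION

There are $M$ agents and $N\ge2$ arms with integer capacities $C_n\ge1$, where $\sum_nC_n\ge M$. A matching $p$ gives each agent $m$ one arm $p(m)$ within the capacities. A base-arm $e=(m,n)$ has unknown mean $\mu_e\in\Theta$, and each pull reveals an independent reward. Its value is $v_e=g_m(\mu_e)$. We consider two models, with known weights $w_m>0$.

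- **(B)** Rewards are Bernoulli, $\Theta=(0,1)$, and $g_m=w_mU_\alpha$ with $\alpha\ge0$. Here $U_\alpha(z)=z^{1-\alpha}/(1-\alpha)$ and $U_1=\log$.
- **(G)** Rewards are Gaussian with unit variance, $\Theta=\mathbb R$, and $g_m(z)=w_mz$.

We write $\mathrm{kl}(a,b)$ for the divergence between the reward laws with means $a$ and $b$. Welfare is $F(p)=\sum_{e\in p}v_e$. We assume that it has a unique maximizer $p^*$, and let $\Delta>0$ be the gap to the second-best matching. An arm is *full* if $p^*$ exhausts its capacity and *slack* otherwise. Let $E$ be the set of base-arms outside $p^*$.

**Prices.** For $\lambda\in\mathbb R_+^N$, the dual objective is
$$D(\lambda)=\sum_m\max_n(v_{mn}-\lambda_n)+\sum_nC_n\lambda_n .$$
Its minimum is $F(p^*)$, and we denote the set of minimizers by $\Lambda$. The *priced gap* of $e=(m,n)\in E$ is
$$r_e(\lambda)=(v_{m,p^*(m)}-\lambda_{p^*(m)})-(v_{mn}-\lambda_n).$$
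By complementary slackness, $\lambda\in\Lambda$ exactly when $\lambda$ vanishes on slack arms and all $r_e(\lambda)\ge0$.

Subtracting $\min_n\lambda_n$ from all prices never increases $D$, and we call the result *normalized*. Normalized prices satisfy $D(\lambda)\ge\sum_m\min_nv_{mn}+\max_n\lambda_n$. Hence the sublevel sets of $D$ are compact after normalization.

**Regret.** In round $t$ the learner posts $(p_t,\lambda_t)$. The loss of a pair $(p,\lambda)$ is
$$D(\lambda)-F(p)=\sum_m\Big[\max_n(v_{mn}-\lambda_n)-(v_{m,p(m)}-\lambda_{p(m)})\Big]+\sum_n\lambda_n\big(C_n-|p^{-1}(n)|\big).\tag{1}$$
The bracket is the *envy* of agent $m$, and the last sum charges unused capacity. A pair with zero loss is a *competitive equilibrium*. Let $R^{\rm eq}(T)$ be the total loss and $R_m(T)$ the total envy of agent $m$. The welfare regret $R(T)=\sum_{t\le T}(F(p^*)-F(p_t))$ is at most $R^{\rm eq}(T)$.

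A policy, which may know $T$, is *uniformly good* if $\mathbb E[R^{\rm eq}(T)]=o(T^a)$ for every $a>0$ and every instance of the model with a unique optimum.

## 3 CENTRALIZED ALGORITHM: PLAN, VERIFY, AND POST

### 3.1 Exchange Flows and Exploration Demands

For $x\in\mathbb R_+^E$, read $x_{mn}$ as the amount by which agent $m$ moves from $p^*(m)$ to $n$. Let $I_n(x)$ be the net inflow into arm $n$, and define
$$\mathcal K=\{x\ge0:I_n(x)\le0\text{ for every full }n\},\qquad c(x)=\sum_{(m,n)\in E}x_{mn}(v_{m,p^*(m)}-v_{mn}).$$

**Lemma 1.** *The cone $\mathcal K$ is generated by the indicator vectors of $p\cap E$ over matchings $p$, and it contains a strictly positive vector. For $x\in\mathcal K$ and $\lambda\in\Lambda$,*
$$c(x)\ge\frac{\Delta}{M}\|x\|_1,\qquad \sum_er_e(\lambda)x_e=c(x)+\sum_n\lambda_nI_n(x)\le c(x).\tag{2}$$

In particular, the pull counts on $E$ always lie in $\mathcal K$, and their cost is $R(T)$.

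For $e=(m,n)$ and $r>0$, define the *exploration demand*
$$y_e(r)=\frac1{\mathrm{kl}(\mu_e,q)},\qquad\text{where }q\in\Theta\text{ solves }g_m(q)=v_e+r.$$
Set $y_e(r)=0$ if no solution exists, and $y_e(0)=\infty$. This function is continuous and nonincreasing. It is the Lai–Robbins sampling rate for an arm of priced gap $r$. The optimal coefficient will be
$$C^*(\mu)=\inf\{c(x):\ x\in\mathcal K,\ \lambda\in\Lambda,\ x_e\ge y_e(r_e(\lambda))\text{ for all }e\in E\}.\tag{3}$$

### 3.2 The Algorithm

Throughout, $\beta_t=\log(t+2)+\sqrt{\log(t+2)}$. Put $\ell=\log T$, $n_0=\lceil\sqrt\ell\rceil$ and $\epsilon=\ell^{-1/8}$. To *fall back* means to discard all data and run Algorithm 2 of Section 4 in the remaining rounds.

**Algorithm 1: Plan, Verify, and Post**

1. At zero prices, sample every base-arm at least $n_0$ times, using at most $MNn_0$ rounds. Let $\tilde\mu$ be the empirical means. Fall back if some $\tilde\mu_e\pm2\epsilon$ lies outside $\Theta$.
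2. Let $\tilde p$ be optimal for $\tilde\mu$. Set $\nu_e=\tilde\mu_e-2\epsilon$ on $\tilde p$ and $\nu_e=\tilde\mu_e+2\epsilon$ elsewhere. Fall back unless $\tilde p$ is uniquely optimal for $\nu$.
3. Find $(x,\lambda)$ feasible in (3) for $\nu$, with $\lambda$ normalized and cost at most $C^*(\nu)+\epsilon$. Fall back if $\|x\|_1+\|\lambda\|_\infty>\ell$.
4. Decompose $x$ into at most $MN$ matchings $p\ne\tilde p$ with coefficients $z_p\ge0$. Post each $(p,\lambda)$ for $\lceil\beta_Tz_p\rceil$ rounds.
5. Post $(\tilde p,\lambda)$ while every empirical mean is within $\epsilon$ of its value in $\tilde\mu$. Otherwise fall back.

The instance $\nu$ understates the selected base-arms and overstates the others. Its equilibrium prices are therefore true equilibrium prices with high probability.

### 3.3 Regret Upper Bound and Lower Bound

**Theorem 1.** *In models (B) and (G), on every instance with a unique optimum, Algorithm 1 satisfies $\limsup_T\mathbb E[R^{\rm eq}(T)]/\log T\le C^*(\mu)$.*

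**Theorem 2.** *In the same setting, every uniformly good policy satisfies $\liminf_T\mathbb E[R(T)]/\log T\ge C^*(\mu)$. The same bound therefore holds for $R^{\rm eq}$.*

The lower bound reflects a requirement that welfare alone does not impose. A policy must rule out every change of one mean that invalidates its prices, even if $p^*$ stays optimal. The proofs are in Appendix A.

## 4 DECENTRALIZED ALGORITHM: A MARKET OF OPTIMISTIC BIDDERS

We now remove the exploration plan. Let $N_e(t)$ and $\hat\mu_e(t)$ be the count and empirical mean before round $t$.

**Algorithm 2: Optimistic Market.** In each round $t$:

1. For each of its base-arms $e$, agent $m$ computes $q_e(t)=\sup\{q\in\Theta:N_e(t)\,\mathrm{kl}(\hat\mu_e(t),q)\le\beta_t\}$.
2. It bids $b_e(t)=g_m(q_e(t))$, clipped to $[-\beta_t,\beta_t]$. It bids $\beta_t$ on unsampled base-arms.
3. The auction posts any competitive equilibrium $(p_t,\lambda_t)$ of the bids.

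Each agent uses only its own rewards. The auction needs only the bids, and it may choose among equilibria arbitrarily.

**Clearing the Exploration Demands.** Define the convex potential
$$\Psi(\lambda)=\sum_{e\in E}\psi_e(r_e(\lambda)),\qquad\psi_e(r)=\int_r^\infty y_e(s)\,ds .$$

**Lemma 2.** *The potential has a minimizer $\lambda^\circ$ on $\Lambda$, and all gaps $r^\circ_e=r_e(\lambda^\circ)$ are positive. The demands $x^\circ_e=y_e(r_e^\circ)$ are the same for every minimizer. They satisfy $x^\circ\in\mathcal K$ and $c(x^\circ)=\sum_er^\circ_ex^\circ_e$.*

At these prices, all agents can meet their Lai–Robbins demands within the capacities, and nobody needs extra pulls to make room for another agent.

**Theorem 3.** *Run Algorithm 2 in model (B) or (G) on an instance with a unique optimum. Almost surely:*

1. *$N_e(T)/\log T\to x^\circ_e$ for every $e\in E$;*
2. *the normalized prices are bounded, and each of their limit points minimizes $\Psi$ on $\Lambda$;*
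3. *for every agent $m$,*
$$\frac{R_m(T)}{\log T}\to\sum_{n\ne p^*(m)}r^\circ_{mn}\,y_{mn}(r^\circ_{mn}).$$

*Moreover, $R^{\rm eq}(T)/\log T$ and $R(T)/\log T$ converge to $c(x^\circ)$, almost surely and in expectation.*

The limit in part 3 is the Lai–Robbins constant of agent $m$ playing alone against the fixed prices $\lambda^\circ$. The proof, in Appendix B, tracks one concave function of the counts. Exploration cannot decrease it, to first order. Growth of $\beta_t$ increases it at rate at least $\min\Psi$, and duality caps it at $\beta_t\min\Psi$. The counts must therefore approach its maximizer.

**Corollary 1.** *In model (G) with a unique optimum, Algorithm 2 is asymptotically optimal, and*
$$\lim_{T\to\infty}\frac{\mathbb E[R^{\rm eq}(T)]}{\log T}=C^*(\mu)=\min_{\lambda\in\Lambda}\sum_{(m,n)\in E}\frac{2w_m^2}{r_{mn}(\lambda)}.\tag{4}$$
*Its normalized prices converge almost surely to the unique normalized minimizer.*

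*Proof.* Here $y_e(r)=2w_m^2/r^2$, so $\psi_e(r)=ry_e(r)=2w_m^2/r$. By (2), every feasible pair in (3) has $c(x)\ge\Psi(\lambda)\ge\Psi(\lambda^\circ)=c(x^\circ)$. The pair $(x^\circ,\lambda^\circ)$ is feasible, so $C^*=c(x^\circ)$. The potential is strictly convex in the gaps, and the gaps determine all price differences. Now apply Theorem 3. □

For example, take two agents of unit weight and two arms of unit capacity. The two priced gaps sum to $\Delta$, so the coefficient is $8/\Delta$. The price difference converges to the midpoint of its equilibrium interval, even if the auction always favors one side.

**Remark 1.** We do not claim that $c(x^\circ)=C^*$ in model (B). The market is still minimal there in a Pareto sense: if $(x,\lambda)$ is feasible in (3) and $x\le x^\circ$, then $x=x^\circ$. See Appendix B.1.

## 5 WORST-CASE AND FINITE-TIME BOUNDS

A long exchange cycle must divide its gap among many base-arms, so some priced gaps may have to be as small as $\Delta/N$. The next theorem shows that no agent needs to have many such gaps.

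**Theorem 4.** *Every instance with a unique optimum has prices $\lambda\in\Lambda$ at which, for every agent and every $j$, the agent's $j$-th smallest priced gap is at least $j\Delta/(4N)$. Every full arm can also be given a price of at least $\Delta/(4N)$.*

**Corollary 2.** *In model (G) with unit weights, $C^*\le 8MN(1+\log N)/\Delta$. If $N$ divides $M$, then for every $\Delta>0$ some instance has $C^*\ge MN\log(N/2)/(2\Delta)$.*

**Finite-Time Bids.** Fix $\delta\in(0,1)$ and put $L=\log(2MNT/\delta)$.

- In (G), let $\hat v_e=w_m\hat\mu_e$ and $\sigma_m=\sqrt2w_m$.
- In (B), assume $\alpha\ge1/2$ and a known floor $0<u\le\min_e\mu_e$. Let $\hat v_e=g_m(\max\{\hat\mu_e,u\})$ and $\sigma_m=2w_mu^{1/2-\alpha}$.

Start with one sample of each base-arm, and run the market with bids $b_e=\hat v_e+2\sigma_m\sqrt{L/N_e}$.

**Theorem 5.** *Under these assumptions, with probability at least $1-\delta$, the regret after initialization satisfies*
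$$R^{\rm eq}(T)\le144L\min_{\lambda\in\Lambda}\sum_{(m,n)\in E}\frac{\sigma_m^2}{r_{mn}(\lambda)}+18\sqrt L\sum_m\sigma_m .$$
*The minimum is at most $4N(1+\log N)\sum_m\sigma_m^2/\Delta$.*

For $w_m=1/M$ in (B), the leading term is $O(u^{1-2\alpha}NL\log N/(M\Delta))$. Suppose all insertion gaps are of order $\Delta$ and the smallest optimal mean is of order $u$. Then the decentralized learning term of Anonymous (2027) is $\widetilde O(u^{1-2\alpha}MN/\Delta)$, for the weaker welfare regret. That algorithm needs no floor and calls the auction far less often.

**Two-Sided Markets.** Jagadeesan et al. (2021) consider $n$ participants on two sides. An *option* $e$ is a singleton or a pair from opposite sides. Participant $a\in e$ has utility $u_a(e)\in[-1,1]$, which is zero for singletons and is observed with 1-sub-Gaussian noise.

An outcome partitions the participants into options and specifies zero-sum transfers within pairs. The payoff $\pi_a$ is utility plus transfer. The outcome is stable if $\sum_{a\in e}\pi_a\ge\sum_{a\in e}u_a(e)$ for every option. Its loss, called subset instability, equals the least total nonnegative subsidy to the payoffs that restores these inequalities.

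**Corollary 3.** *For a fixed set of participants whose unique optimal matching has gap $\Delta$, an optimistic market has cumulative subset instability $O(n^2\log n\,\log(nT/\delta)/\Delta)$ with probability at least $1-\delta$.*

The proofs for this section are in Appendix C.

## 6 CONCLUSION

We determined the exact asymptotic cost of learning a capacity-constrained equilibrium, and the exact behavior of a market of optimistic bidders. For Gaussian rewards with linear utility, the market pays precisely that cost. In the α-fair Bernoulli model, our optimal algorithm solves (3), for which we give no polynomial-time method. It also remains open whether the market can keep its exact constant while clearing only $O(\log\log T)$ times.

## A OMITTED PROOFS IN SECTION 3

Constants in Appendices A and B may depend on the instance. Lemma 1 and Theorem 4 are proved directly, and together they show that $C^*<\infty$. Theorem 3 uses both, and Theorem 1 uses Theorem 3.

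### A.1 Exchange Flows and Concentration

*Proof of Lemma 1.* The indicator of $p\cap E$ lies in $\mathcal K$ and costs $F(p^*)-F(p)$. Conversely, let $x\in\mathcal K$. Applying the moves $\eta x$ to $p^*$ gives a feasible fractional matching for small $\eta>0$. The transportation polytope is integral, so this is a convex combination of matchings, which decomposes $x$. By Carathéodory's theorem, $MN$ terms suffice.

Every base-arm belongs to some matching, so the sum of the generators is strictly positive. Each nonzero generator has at most $M$ ones and costs at least $\Delta$, which gives the first inequality in (2). The identity follows by expanding $r_e$. Finally, $\lambda_nI_n(x)\le0$ for every arm. □

Let $\hat\mu_{e,s}$ be the average of the first $s$ rewards of $e$. For Bernoulli and Gaussian rewards, $t\ge2$ and $\beta>1$, the deviation inequality of Garivier & Cappé (2011) and Garivier (2013) states that
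$$\mathbb P\big(\exists s\le t:\ s\,\mathrm{kl}(\hat\mu_{e,s},\mu_e)>\beta\big)\le2\mathrm e\lceil\beta\log t\rceil\exp(-\beta).$$
Let $\mathcal E_t$ be the event that $s\,\mathrm{kl}(\hat\mu_{e,s},\mu_e)\le\beta_t$ for all base-arms and all $s\le t$. Define $\mathcal G_t$ in the same way with $\frac34\beta_t$. Then
$$\mathbb P(\mathcal E_t^c)=O\big(t^{-1}\beta_t^2\exp(-\sqrt{\log t})\big),\qquad\sum_t\beta_t\mathbb P(\mathcal E_t^c)<\infty,\qquad\mathbb P(\mathcal G_t^c)=O(t^{-3/4}).\tag{5}$$
Both models satisfy $\mathrm{kl}(a,b)\ge(a-b)^2/2$.

### A.2 Proof of Theorem 2

Normalizing the posted prices increases the loss on no instance. We may therefore take all prices normalized and $\Lambda$ compact. Fix $0\le C<C^*$, and let $X=\{x\in\mathcal K:c(x)\le C\}$, which is compact by (2). Let $\xi_T$ be the vector of final counts on $E$, divided by $\log T$. It suffices to prove that $\mathbb P_\mu(\xi_T\in X)\to0$.

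**Step 1: Alternatives.** Every $(x,\lambda)\in X\times\Lambda$ violates a constraint of (3), say $x_e<y_e(r_e(\lambda))$ with $e=(m,n)$. Hence some $q\in\Theta$ has $g_m(q)>v_e+r_e(\lambda)$ and $x_e\mathrm{kl}(\mu_e,q)<1$. Replace $\mu_e$ by $q$.

Any two matchings differ on $E$, so an arbitrarily small further change of the means on $E$ makes the optimum unique. We obtain an instance $\mu'$ that agrees with $\mu$ on $p^*$. For some $\gamma>0$,
$$\sum_{f\in E}x_f\mathrm{kl}(\mu_f,\mu_f')<1-\gamma,\qquad D_{\mu'}(\lambda)-F_{\mu'}(p^*)>\gamma .$$
The second inequality holds because agent $m$ has positive envy under $\mu'$.

Both inequalities persist on an open product neighborhood of $(x,\lambda)$. Choose a finite subcover $O_j\times O_j'$, $j\le J$, with alternatives $\mu^j$ and a common $\gamma$. For some $\eta>0$, it also covers $X\times\Lambda_\eta$, where $\Lambda_\eta$ is the $\eta$-neighborhood of $\Lambda$.

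**Step 2: One neighborhood is used often.** Every round with $p_t\ne p^*$ or $\lambda_t\notin\Lambda_\eta$ costs at least a positive constant. By uniform goodness, there are at most $T/2$ such rounds with probability tending to one.

Let $A_j$ be the event that $\xi_T\in X\cap O_j$ and at least $T/(2J)$ rounds have $p_t=p^*$ and $\lambda_t\in O'_j$. The pigeonhole principle gives
$$\mathbb P_\mu(\xi_T\in X)\le\sum_j\mathbb P_\mu(A_j)+o(1).$$

**Step 3: Change of measure.** Under $\mu^j$, the event $A_j$ forces regret at least $\gamma T/(2J)$. Hence $\mathbb P_{\mu^j}(A_j)=o(T^{a-1})$ for every $a>0$.

On $A_j$, all counts on $E$ are $O(\log T)$. By the strong law, the log-likelihood ratio of $\mu$ to $\mu^j$ is then $\log T\sum_f\xi_{T,f}\mathrm{kl}(\mu_f,\mu^j_f)+o(\log T)$. So on $A_j$ it is at most $(1-\gamma/2)\log T$, except with vanishing probability. Therefore
$$\mathbb P_\mu(A_j)\le T^{1-\gamma/2}\,\mathbb P_{\mu^j}(A_j)+o(1)\to0.\qquad\square$$

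### A.3 Proof of Theorem 1

We first show that $\limsup_{\nu\to\mu}C^*(\nu)\le C^*(\mu)$. A feasible pair $(x,\lambda)$ for $\mu$ has positive gaps, so $\lambda$ remains an equilibrium price near $\mu$. The demands vary continuously with the instance. Adding a small multiple of a strictly positive vector of $\mathcal K$ therefore makes $x$ feasible for all nearby $\nu$.

Let $\mathcal T$ be the event that $|\hat\mu_{e,s}-\mu_e|\le\epsilon/2$ for all $e$ and all $s\ge n_0$. A union bound gives $\mathbb P(\mathcal T^c)=O(\epsilon^{-2}\exp(-\ell^{1/4}/8))$, which is smaller than every power of $1/\ell$.

**Step 1: The typical event.** On $\mathcal T$, for large $T$, we have $\tilde p=p^*$ and $\|\nu-\mu\|_\infty\le3\epsilon$. The plan costs at most $C^*(\mu)+o(1)$ under $\nu$. By (2), $x$ is bounded, so the same cost bound holds under $\mu$. The normalized price is also bounded, and no fallback occurs.

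Since $\nu\le\mu$ on $p^*$ and $\nu\ge\mu$ elsewhere, $\lambda\in\Lambda$. After line 1, only welfare is lost. The total regret is at most $O(\sqrt\ell)+\beta_T(C^*+o(1))$.

**Step 2: The event $\mathcal T^c\cap\mathcal E_T$.** Before a fallback, each round costs $O(\ell)$, and lines 1–4 last $O(\ell^2)$ rounds. Consider a round played in line 5 and a base-arm $e=(m,n)\notin\tilde p$. We claim that
$$v_e-\lambda_n\le g_m(\nu_{m,\tilde p(m)})-\lambda_{\tilde p(m)} .$$
Otherwise, the threshold $q$ that defines the demand of $e$ under $\nu$ satisfies $\hat\mu_e\le\nu_e<q<\mu_e$. Line 4 ensures $N_e\ge\beta_T/\mathrm{kl}(\nu_e,q)$. This gives $N_e\mathrm{kl}(\hat\mu_e,\mu_e)>\beta_T$, contradicting $\mathcal E_T$.

If $\mu_f\ge\nu_f$ for all $f\in\tilde p$, the claim shows that line 5 has zero loss. Otherwise some $f\in\tilde p$ has $\hat\mu_f-\mu_f>\epsilon$ throughout line 5. On $\mathcal E_T$, this lasts at most $2\beta_T/\epsilon^2$ rounds. The loss before a fallback is thus polynomial in $\ell$, and its expected contribution is $o(1)$.

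**Step 3: The remaining terms.** By (5), the loss before a fallback on $\mathcal E_T^c$ contributes $O(T\ell)\mathbb P(\mathcal E_T^c)=o(1)$. A fallback has probability $o(1)$ and uses fresh samples. By Theorem 3, its conditional expected regret is $O(\ell)$. □

## B OMITTED PROOFS IN SECTION 4

### B.1 Proof of Lemma 2

For $x>0$, let $h_e(x)$ be the unique $r$ with $y_e(r)=x$. This function is positive, continuous and strictly decreasing. In (G), it is $w_m\sqrt{2/x}$. In (B), it extends continuously to $h_e(0)=g_m(1)-v_e$.

Put $\Phi_e(x)=\int_0^xh_e(s)\,ds$, which is finite and strictly concave. Since $h_e$ and $y_e$ are inverse functions,
$$\psi_e(r)=\max_{x\ge0}\{\Phi_e(x)-rx\},\qquad\psi_e(h_e(x))=\Phi_e(x)-xh_e(x).\tag{6}$$
For $r>0$, the maximum is attained only at $x=y_e(r)$.

Near zero, $y_e(r)$ is of order $r^{-2}$, so $\psi_e(0)=\infty$. By Theorem 4, $\Psi$ is finite somewhere on $\Lambda$. It is lower semicontinuous and unchanged by normalization. It therefore attains its minimum $\Psi^\circ$, at a point with positive gaps.

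At that point, $\partial\Psi/\partial\lambda_n=-I_n(x^\circ)$. For a full arm, optimality gives $I_n(x^\circ)\le0$, with equality when $\lambda_n^\circ>0$. Thus $x^\circ\in\mathcal K$, and $c(x^\circ)=\sum_er_e^\circ x_e^\circ$ by (2). For every $x\in\mathcal K$,
$$V(x):=\sum_e\Phi_e(x_e)-c(x)\le\sum_e\big[\Phi_e(x_e)-r_e^\circ x_e\big]\le\Psi^\circ .\tag{7}$$
Equality holds throughout exactly at $x^\circ$. So $x^\circ$ is the unique maximizer of $V$ on $\mathcal K$, whichever minimizer of $\Psi$ was chosen. □

Each $\psi_e$ is nonincreasing, and $\psi_e(h_e(x_e^\circ))=\psi_e(r_e^\circ)$. Hence
$$\lambda\in\Lambda\ \text{ and }\ r_e(\lambda)\ge h_e(x_e^\circ)\text{ for all }e\quad\Longrightarrow\quad\lambda\text{ minimizes }\Psi.\tag{8}$$
In Remark 1, the inequalities $y_e(r_e(\lambda))\le x_e\le x_e^\circ$ give the hypothesis of (8). The demands at $\lambda$ then equal $x^\circ$, so $x=x^\circ$.

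### B.2 Properties of the Bids

Let $d_e(t)=b_e(t)-v_e$ be the overbid. The posted outcome is an equilibrium of the bids, so the unused-capacity term in (1) vanishes, and
$$\text{envy of }m\le\max_n\big(d_{m,p_t(m)}-d_{mn}\big).\tag{9}$$
The matching $p_t$ maximizes the total bid. Hence, when all overbids are nonnegative,
$$F(p^*)-F(p_t)\le\sum_{e\in p_t\cap E}d_e .\tag{10}$$

**Lemma 3.** *There are positive constants $\kappa_1,\kappa_2,t_0$ such that $|d_e(t)|\le\kappa_2\beta_t$ always. For $t\ge t_0$,*
$$0\le d_e(t)\le\kappa_2\sqrt{\beta_t/N_e(t)}\ \text{ on }\mathcal E_t,\qquad d_e(t)\ge\kappa_1\min\{1,\sqrt{\beta_t/N_e(t)}\}\ \text{ on }\mathcal G_t .$$

*Proof.* The first claim follows from clipping. Take $\kappa_1\le1$ and $\beta_{t_0}>1+\max_e|v_e|$. Then clipping preserves the other claims, and they are trivial for unsampled base-arms.

Write $z=\beta_t/N_e(t)$ and drop the index $e$. On $\mathcal E_t$, we have $q\ge\mu$, and both $q$ and $\mu$ are within $\sqrt{2z}$ of $\hat\mu$.

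Now assume $\mathcal G_t$. In (G), $q-\mu\ge(1-\sqrt{3/4})\sqrt{2z}$. In (B), either $q-\mu\ge(1-\mu)/2$, or $\mathrm{kl}(\hat\mu,q)=z$ and
$$\frac z4\le\mathrm{kl}(\hat\mu,q)-\mathrm{kl}(\hat\mu,\mu)=\int_\mu^q\frac{s-\hat\mu}{s(1-s)}\,ds\le\frac{2\sqrt{2z}\,(q-\mu)}{\mu(1-\mu)} .$$
Finally, $g_m'$ lies between positive constants on $[\mu,1]$ in (B), and it is constant in (G). □

Call round $t$ *good* if $t\ge t_0$ and $\mathcal E_t$ holds. By (5), the total number $Z$ of other rounds has finite mean. Let $K_T$ count the rounds $t\le T$ with $p_t\ne p^*$.

By (10), every good round counted by $K_T$ pulls some $e\in E$ with $d_e\ge\Delta/M$. By Lemma 3, that base-arm has $N_e=O(\beta_T)$. Hence
$$K_T\le Z+O(\beta_T),\tag{11}$$
with a deterministic implied constant.

### B.3 Proof of Theorem 3

In Steps 1–3, fix a sample path on which $Z<\infty$ and $\hat\mu_{e,s}\to\mu_e$ for every $e$. Put $x_e(t)=N_e(t)/\beta_t$ for $e\in E$. By (11), $x(t)$ is bounded and every base-arm in $p^*$ has count $t-O(\beta_t)$. The overbids on $p^*$ therefore tend to zero.

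**Step 1: Bids are determined by counts.** We show that
$$d_e(t)=h_e(x_e(t))+o(1),\qquad e\in E.\tag{12}$$
In a late round with $p_t=p^*$, compare the total bid of $p^*$ with that of any matching containing $e$. All overbids are nonnegative, so $d_e(t)$ is bounded over these rounds. In particular, $e$ is eventually sampled.

In (G), this also bounds $x_e(t)$ away from zero over these rounds. Every late interval $[t/2,t]$ contains such a round, so $x_e(t)$ is bounded away from zero at all late times. Thus $\hat\mu_e(t)\to\mu_e$, which gives (12).

In (B), suppose first that $N_e(t)\to\infty$. The index is continuous in $(\hat\mu,x)\in(0,1)\times[0,\infty)$, so uniform continuity on a compact set gives (12). If $N_e(t)$ is bounded, both sides of (12) tend to $h_e(0)$.

In both models, $x_e(t)$ eventually stays in a compact interval on which $h_e$ is continuous and positive.

**Step 2: Growth of the potential.** Define
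$$W_t=\beta_tV(x(t))=\sum_{e\in E}\beta_t\Phi_e\big(N_e(t)/\beta_t\big)-R(t-1).$$
We pass from $W_t$ to $W_{t+1}$ by updating first the counts and then $\beta_t$.

If $p_t=p^*$, the count update changes nothing. Otherwise it adds
$$\sum_{e\in p_t\cap E}h_e(x_e(t))-\big(F(p^*)-F(p_t)\big)+o(1)\ge-o(1),$$
by (10) and (12). By (11), the count updates before time $T$ sum to at least $-o(\beta_T)$.

For the second update, (6) gives
$$\frac{\partial}{\partial\beta}\big[\beta\,\Phi_e(N_e/\beta)\big]=\psi_e\big(h_e(N_e/\beta)\big)\ge0 .$$
In a late round with $p_t=p^*$, the price $\lambda_t$ vanishes on slack arms. Equilibrium of the bids also gives
$$r_e(\lambda_t)\ge d_e(t)-d_{m,p^*(m)}(t)=h_e(x_e(t))-o(1)>0 .$$
Thus $\lambda_t\in\Lambda$, and $\sum_e\psi_e(h_e(x_e(t)))\ge\Psi(\lambda_t)-o(1)\ge\Psi^\circ-o(1)$. In such a round, the second update adds at least $(\beta_{t+1}-\beta_t)(\Psi^\circ-o(1))$.

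The remaining $O(\beta_T)$ rounds account for only $o(\beta_T)$ of the growth of $\beta_t$, because its increments tend to zero. Summing gives $V(x(T))\ge\Psi^\circ-o(1)$. Since $x(T)\in\mathcal K$ is bounded, (7) forces $x(T)\to x^\circ$. This proves part 1, and it gives $R(T)/\log T\to c(x^\circ)$.

**Step 3: Prices and envy.** By (12), the bids converge to a vector $b^\circ$. It equals $v_e$ on $p^*$ and $v_e+h_e(x_e^\circ)$ on $E$. Bounded bids have bounded normalized equilibrium prices, and every limit point $\lambda$ is dual optimal for $b^\circ$.

The matching $p^*$ is played infinitely often, so it is optimal for $b^\circ$. By complementary slackness, $\lambda$ vanishes on slack arms and $r_e(\lambda)\ge h_e(x_e^\circ)>0$. Now (8) proves part 2.

All gaps $r_e(\lambda_t)$ are therefore eventually positive. From then on, an agent has envy $r_e(\lambda_t)$ when it plays $e\in E$, and zero envy otherwise. These gaps are bounded. If $x_e^\circ>0$, every minimizer of $\Psi$ has $r_e=h_e(x_e^\circ)=r^\circ_e$, so $r_e(\lambda_t)\to r_e^\circ$. Part 3 follows from part 1. Summing over agents gives $R^{\rm eq}(T)/\log T\to c(x^\circ)$.

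**Step 4: Expectations.** We show that $R^{\rm eq}(T)\le O(\beta_T)+Y$ for one integrable random variable $Y$. Dominated convergence then finishes the proof.

Put $n_T=\max\{1,(\kappa_2/\kappa_1)^2\}(\beta_T+K_T)$. Consider an agent that plays $f$ in round $t\le T$, and bound its envy by (9). There are three cases.

- *The round is not good.* The envy is $O(\beta_t)$. Its sum over all such rounds is integrable by (5).
- *The round is good and $N_f(t)\le n_T$.* The envy is at most $d_f(t)$. For each $f$, these terms sum to $O(\beta_T+\sqrt{\beta_Tn_T})=O(\beta_T+Z)$.
- *The round is good and $N_f(t)>n_T$.* Then $f\in p^*$, the agent's other counts total at most $K_T$, and $N_f(t)\ge t/2$. On $\mathcal G_t$, Lemma 3 gives $d_f\le\kappa_1\sqrt{\beta_t/(\beta_T+K_T)}$. This is at most each of the agent's other overbids, so its envy is zero. Off $\mathcal G_t$, the envy is $O(\sqrt{\beta_t/t})$, and $\sum_t\mathbb P(\mathcal G_t^c)\sqrt{\beta_t/t}<\infty$ by (5). □

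## C OMITTED PROOFS IN SECTION 5

### C.1 Proof of Theorem 4

**Step 1: The exchange graph.** Take one node for each full arm, and a node $0$ that represents all slack arms, if there are any. There are $k\le N+1$ nodes. For $(m,n)\in E$, draw an arc from the node of $p^*(m)$ to the node of $n$, with length $v_{m,p^*(m)}-v_{mn}$. Also draw an arc of length zero from $0$ to every full arm.

A simple directed cycle, including a loop, moves at least one agent and moves no agent twice. Every full arm that receives an agent loses one, and at most one agent enters a slack arm. The result is a matching other than $p^*$, so the cycle has length at least $\Delta$.

Shorten every arc entering $0$ by $\Delta/2$. Add sufficiently long arcs between all ordered pairs of distinct nodes. Every cycle still has length at least $\Delta/2$. The shortest-path distances $\rho(i,a)$ are finite, and $\rho(i,a)+\rho(a,i)\ge\Delta/2$ for $i\ne a$.

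**Step 2: Averaged distances.** Define $\pi_i=\frac1k\sum_s\rho(i,s)$ and
$$\tau_{ia}=\rho(i,a)+\pi_a-\pi_i=\frac1k\sum_s\big[\rho(i,a)+\rho(a,s)-\rho(i,s)\big].$$
Each bracket is nonnegative by the triangle inequality. Let $S$ consist of $i$ and any $j$ other nodes. Keep only the terms with $s\in S$, and sum over $a\in S$. The distances from $i$ cancel, leaving
$$\sum_{a\in S}\tau_{ia}\ge\frac1k\sum_{a,s\in S}\rho(a,s)\ge\frac{j(j+1)\Delta}{4k}.$$
Since $\tau_{ii}=0$, one of the $j$ other nodes has $\tau_{ia}\ge(j+1)\Delta/(4k)\ge j\Delta/(4N)$.

**Step 3: Prices.** Give each full arm $a$ the price $\pi_a-\pi_0$, and give slack arms price zero. Since $\rho(0,a)\le0$, the price of a full arm is at least $\tau_{0a}\ge\Delta/(4N)$.

Consider an agent at node $i$. Its gap is at least $\tau_{ia}$ for a full arm $a$, and at least $\Delta/2$ for a slack arm other than its own. Hence $\lambda\in\Lambda$. Any $j$ of its alternatives include a slack arm or consist of $j$ distinct full arms. In either case, one of them has gap at least $j\Delta/(4N)$. □

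### C.2 Proof of Corollary 2

The upper bound follows from (4), Theorem 4 and $\sum_{j<N}1/j\le1+\log N$.

For the lower bound, give every arm capacity $M/N$, and take $M/N$ agents of each type $i\le N$. Type $i$ has mean $0$ on arms $n\ge i$ and mean $-\Delta$ on arms $n<i$. The only matching of welfare zero sends each type to its own arm, and the gap is $\Delta$.

Equilibrium prices are nondecreasing, with $\lambda_N-\lambda_1\le\Delta$. For type $i$, the gap of arm $i+j$ is $\lambda_{i+j}-\lambda_i$. For fixed $j$, these $N-j$ gaps sum to at most $j\Delta$. By Cauchy–Schwarz and (4),
$$C^*\ge\frac{2M}N\sum_{j\le N/2}\frac{(N-j)^2}{j\Delta}\ge\frac{MN}{2\Delta}\log\frac N2.\qquad\square$$

### C.3 Proof of Theorem 5

By the Chernoff bound, with probability at least $1-\delta$ we have $s\,\mathrm{kl}(\hat\mu_{e,s},\mu_e)\le L$ for all $e$ and $s\le T$. In (B), $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$, and $z\mapsto g_m(z^2)$ is $\sigma_m$-Lipschitz on $[\sqrt u,1]$. Put $a_m=\sigma_m\sqrt L$. In both models it follows that $|\hat v_e-v_e|\le a_m/\sqrt{N_e}$, so
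$$a_m/\sqrt{N_e}\le d_e\le3a_m/\sqrt{N_e}.\tag{13}$$

**Step 1: Self-bounding.** Let $s_e$ count the pulls of $e$ after initialization. Fix $\lambda\in\Lambda$ with positive gaps, and set
$$S=\sum_{(m,n)\in E}a_m\sqrt{s_{mn}},\qquad Q=\sum_{(m,n)\in E}\frac{a_m^2}{r_{mn}(\lambda)}.$$
By (13), the overbids at all pulls in $E$ sum to at most $6S$. Thus (2) and (10) give $\sum_er_e(\lambda)s_e\le R(T)\le6S$. By Cauchy–Schwarz, $S^2\le6SQ$, and so $S\le6Q$.

**Step 2: Envy.** By (9), pulls in $E$ create total envy at most $6S$. When agent $m$ plays $f\in p^*$, (9) and (13) show that its envy is zero unless $N_f<9(1+s_m)$, where $s_m=\max_{n\ne p^*(m)}s_{mn}$. These pulls contribute at most $18a_m\sqrt{1+s_m}\le18a_m(1+\sqrt{s_m})$. Therefore
$$R^{\rm eq}(T)\le24S+18\sum_ma_m\le144Q+18\sum_ma_m .$$
Theorem 4 gives the stated bound on the minimum. □

### C.4 Proof of Corollary 3

Sample every option with zero transfers, and keep one sample of each. This takes $O(n)$ rounds and costs $O(n^2)$. Put $\sigma=\sqrt{2\log(2n^2T/\delta)}$.

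On each of its options, *including its singleton*, participant $a$ bids its empirical utility plus $2\sigma/\sqrt{N_e}$. Post any outcome that is stable for the bids. One exists by Shapley & Shubik (1971). With probability at least $1-\delta$, all overbids $d_a(e)$ satisfy (13) with $\sigma$ in place of $a_m$.

If $a$ plays $f$, give it the subsidy $\max_{e\ni a}(d_a(f)-d_a(e))$. For every $e\ni a$, its subsidized payoff is at least its payoff under the bids minus $d_a(e)$. Summing over $a\in e$ shows that these subsidies restore stability. This replaces (9).

Next, apply Theorem 4 with one side as agents and the other as unit-capacity arms. A pair has value $\sum_{a\in e}u_a(e)$, and one extra arm of capacity $n$ and value zero represents staying unmatched. Give each arm its price and each agent its net value. We obtain stable payoffs $\pi^*$ whose slacks $r_e=\sum_{a\in e}(\pi_a^*-u_a(e))$ vanish on the optimal matching. Over the remaining options,
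$$\sum_e1/r_e=O(n^2\log n/\Delta).$$
Here the price bound in Theorem 4 handles the singleton options of matched arms.

The welfare loss of a partition is the sum of its slacks. Both steps of Appendix C.3 now apply, with $S=\sigma\sum_e|e|\sqrt{s_e}$ and $Q=\sigma^2\sum_e|e|^2/r_e$, summed over nonoptimal options. The total loss is at most $144Q+18n\sigma+O(n^2)$. Adding or removing one pair changes welfare by at most $2$, so $\Delta\le2$ and the last two terms are within the claimed bound. □
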